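# A Sharp Threshold for Exponential Approximation by Zonal Function Networks with Prescribed Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zonal function (ZF) network on the unit sphere $S^q$ is a sum $\sum_\xi c_\xi\phi(x\cdot\xi)$. We determine when networks with $m$ centers, fixed before the target is known, can converge with the same exponent as $m$ spherical harmonics. The Legendre coefficients of $\phi$ are assumed to be nonzero and to decay like $e^{-\psi(\ell)}$, with $\psi$ regularly varying of index one. This covers the Newtonian kernel and the Gaussian. The targets have harmonic components decaying like $e^{-\theta\psi(\ell)}$. On the circle, the optimal exponent is attained exactly when $\theta\le2$. We prove that for $q\ge2$ it is attained exactly when $\theta\le1$. For larger $\theta$, every choice of centers loses at least a fixed multiple of $\theta-1$ in the exponent. We also construct centers for which the exponent at any given $\theta>1$ is strictly larger than the optimal one at $\theta=1$.

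## 1 Introduction

Gravitational and electrostatic fields are often modelled by point sources placed on a sphere, and data on the globe are often fitted by sums of Gaussians. Both models are ZF networks. Usually the centers are laid down first, and only the coefficients depend on the data.

Mhaskar, Narcowich and Ward [9] measured such networks against spherical harmonics. For the two kernels just mentioned, they showed that $m$ well distributed centers approximate Sobolev classes with the same order as $m$ harmonics. On those classes, wasting a fixed proportion of the centers costs only a constant factor. For analytic targets it changes the exponent, so the comparison becomes a much finer test. Our purpose is to find out how far ZF networks can pass it.

Consider point sources on the sphere of radius $R>1$ in $\mathbb R^{q+1}$, and targets that are harmonic in the ball of radius $R_0>1$. With $m$ spherical harmonics one reaches the degree $N\approx(q!\,m/2)^{1/q}$ and the error $R_0^{-N+o(N)}$ on $S^q$. No space of dimension $m$ does better in the worst case. In the plane, Katsurada [7] showed that equally spaced sources give this error whenever $R_0\le R^2$. Barnett and Betcke [2, Theorems 3, 6 and 7] extended this to the Helmholtz equation. They pointed out that every radius in the window $\sqrt{R_0}<R<R_0$ gives both the optimal rate and bounded coefficients.

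Less is known for $q\ge2$. The planar theory is used by analogy in three-dimensional computations [5], and upper estimates for the ball are given in [13]. For quasi-uniform centers and kernels with geometrically decaying coefficients, Li, Mao and Xu [8, Theorem 4] obtain the error $O(R_0^{-cN})$ for $R_0\le R$, with an unspecified $c$. They remark that their bound stops improving at $R_0=R$, and that a lower bound would be needed to call this saturation.

We prove that for $q\ge2$ the optimal exponent is attainable if and only if $R_0\le R$. Thus the planar window has no counterpart in higher dimensions, wherever the sources are placed on their sphere. The lower bound assumes nothing about separation, mesh norm or the size of the coefficients. On the other hand, the best exponent does not saturate at $R_0=R$. For each $R_0>R$, suitable centers give an error $R^{-\gamma N}$ with $\gamma>1$, although $\gamma$ stays below a constant smaller than the planar value $2$. The same conclusions hold for every activation satisfying (4.1) below, including the Gaussian.

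The upper bounds below the threshold and on the circle use standard arguments. The new results are the two strict inequalities above the threshold. We do not determine the exact exponent there, and we do not treat centers that depend on the target.

Section 2 collects facts about spherical polynomials and gives a lower bound for quadrature with weights of either sign. Section 3 contains the two main tools, a theorem on polynomials that vanish on a nearly minimal set and a construction of centers. These are applied to ZF networks in Section 4. In Section 5 we return to the two examples of [9].

## 2 Spherical polynomials

### 2.1 Harmonic expansions

All functions and measures are real, and $\mu$ is the rotation invariant probability measure on $S^q$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$ and $\|\cdot\|=\|\cdot\|_2$. The orthogonal projection onto a subspace $V$ is $\pi_V$. Positive constants $c,c_0,c_1,\dots$ depend only on $q$, and $c$ may change from place to place. We write $A\sim B$ if $A/B$ lies between two such constants.

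Let $\mathbf H_\ell$ be the space of spherical harmonics of degree $\ell$, and let $\Pi_n=\bigoplus_{\ell\le n}\mathbf H_\ell$. Their dimensions satisfy
$$d_\ell=\Big(\frac{2}{(q-1)!}+o(1)\Big)\ell^{q-1},\qquad D_n=\Big(\frac2{q!}+o(1)\Big)n^q .$$
The component in $\mathbf H_\ell$ of a function or measure $f$ is $f_\ell$, and $S_xf=\sum_{\ell\le x}f_\ell$. For a finite set $\mathcal C\subset S^q$, put
$$I_n=I_n(\mathcal C)=\{P\in\Pi_n:\ P=0\text{ on }\mathcal C\}.$$

Let $\mathcal P_\ell$ be the Legendre polynomial for $S^q$, with $\mathcal P_\ell(1)=1$, and fix $e\in S^q$. An orthonormal basis $\{Y_k\}$ of $\mathbf H_\ell$ satisfies the addition formula
$$\sum_kY_k(x)Y_k(y)=d_\ell\,\mathcal P_\ell(x\cdot y).\tag{2.1}$$
For a bounded function $v$ on $[-1,1]$, put $(v*\nu)(x)=\int v(x\cdot y)\,d\nu(y)$. The Funk–Hecke formula states that
$$(v*\nu)_\ell=\tilde v(\ell)\,\nu_\ell,\qquad \tilde v(\ell)=\int (v\mathcal P_\ell)(x\cdot e)\,d\mu(x).\tag{2.2}$$

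We also need Dougall's formula [1, §6.8]. Let $q\ge2$ and $\lambda=(q-1)/2$. The integral $\mathcal T(j,s,\ell)=\int(\mathcal P_j\mathcal P_s\mathcal P_\ell)(x\cdot e)\,d\mu(x)$ vanishes unless $g=(j+s+\ell)/2$ is an integer and $g\ge\max(j,s,\ell)$. In that case
$$\mathcal T(j,s,\ell)=c\,\frac{\Gamma(g+2\lambda)}{\Gamma(g+\lambda+1)}\prod_{i=j,s,\ell}\frac{\Gamma(g-i+\lambda)\,i!}{(g-i)!\,\Gamma(i+2\lambda)}.\tag{2.3}$$

### 2.2 Inequalities

By (2.1),
$$\|P\|_\infty\le D_n^{1/2}\|P\|\le D_n\|P\|_1,\qquad P\in\Pi_n.\tag{2.4}$$
Bernstein's inequality bounds the $k$th derivative of $P$ along a great circle by $n^k\|P\|_\infty$. In particular, $|P|\ge\|P\|_\infty/2$ on a cap of radius $1/(2n)$.

A set $\mathcal C$ is *$B$-norming* for a space $W$ if $\|P\|_\infty\le B\max_{\mathcal C}|P|$ for all $P\in W$. A $D$-dimensional space of continuous functions on a compact set has a *Fekete set*, that is, $D$ points maximizing the modulus of the interpolation determinant. By Cramer's rule, the fundamental functions of interpolation at these points are bounded by $1$. Hence a Fekete set is $D$-norming.

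**Lemma 2.1** *Let $K>1$ and $A>0$. Let $R$ be a linear map from a $D$-dimensional Euclidean space to a Euclidean space. Suppose that $\|R\|\le K$ and that the product of its $D$ singular values is at least $K^{-D}$. Then there is a subspace $V$ of codimension at most $2D/A$ such that $\|\pi_Vx\|\le K^A\|Rx\|$ for all $x$.*

**Proof.** If $k$ singular values are smaller than $K^{-A}$, then $K^{-D}\le K^{D-Ak}$. Let $V$ be spanned by the right singular vectors belonging to the others. □

### 2.3 Lower bounds for quadrature

In this subsection $q\ge2$. The first lemma is Yudin's bound for spherical designs [12], adapted to inexact formulas.

**Lemma 2.2** *There is $\Lambda=\Lambda(q)\in(0,1)$ such that, for large $n$, every nonzero positive measure $\nu$ supported on $m$ points satisfies*
$$m\ge\frac{D_n}{\Lambda}\,\frac{\nu(S^q)^2}{\|S_{2n}\nu\|^2}.$$

**Proof.** Let $L=2n$, let $x_0$ be the largest zero of $\mathcal P_L'$, and let $\chi$ be the indicator of $[x_0,1]$. Then $\mathcal P_L(x_0)<0$, and $v=(\mathcal P_L-\mathcal P_L(x_0))\chi$ is nonnegative and continuously differentiable. If $\Delta$ is the Laplace–Beltrami operator, then $\Delta+L(L+q-1)$ maps $v(x\cdot e)$ to a positive multiple of $\chi(x\cdot e)$. Since $\Delta=-\ell(\ell+q-1)$ on $\mathbf H_\ell$, we get $\tilde v(\ell)\tilde\chi(\ell)\le0$ for $\ell>L$. Also, $\tilde v(\ell)\tilde\chi(\ell)\le\tilde v(0)\tilde\chi(0)$ for every $\ell$. With $w_\xi$ denoting the masses of $\nu$, it follows that
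$$\tilde v(0)\frac{\nu(S^q)^2}{m}\le\tilde v(0)\sum_\xi w_\xi^2\le\int(v*\nu)(\chi*\nu)\,d\mu\le\tilde v(0)\tilde\chi(0)\|S_L\nu\|^2 .$$

Put $y=q/2$, and let $j_y$ be the first positive zero of the Bessel function $J_y$. The polynomial $\mathcal P_L'$ is a multiple of the Jacobi polynomial $P_{L-1}^{(y,y)}$, so $L\arccos x_0\to j_y$ [10, §8.1]. We compute the measure $\tilde\chi(0)$ of the cap and use $j_y^2<2(y+1)(y+3)$ [11, §15.3]. This gives
$$\lim_{n\to\infty}\tilde\chi(0)D_n=\frac{(j_y/4)^{q}}{\Gamma(y+1)^2}<F(y):=\frac{((y+1)(y+3)/8)^y}{\Gamma(y+1)^2}.$$
It remains to check that $F(q/2)\le1$. We have $F(1)=1$, and for $q=3,\dots,9$ the values round to $0.94$, $0.88$, $0.81$, $0.75$, $0.69$, $0.64$, $0.59$. For $y\ge4$,
$$\frac{F(y+1)}{F(y)}=\frac18\Big(\frac{y+2}{y+1}\Big)^{y+1}\Big(\frac{y+4}{y+3}\Big)^{y+3}\Big(1+\frac{3y+11}{(y+1)(y+4)^2}\Big)<\frac{\exp(2)}8\cdot\frac{343}{320}<1 .\qquad\square$$

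The coefficients of a network may have either sign, so we must remove the positivity assumption. The count of positive weights in the next proof adapts a classical argument; see [6].

**Proposition 2.1** *There is $\epsilon=\epsilon(q)\in(0,1/10)$ with the following property. If $n$ is large and $|\mathcal C|\le(1+\epsilon)D_n$, then some polynomial $h$ of degree at most $(2-5\epsilon)n$ vanishes on $\mathcal C$ and satisfies $\|h\|=1$ and $\int h\,d\mu\ge\epsilon$.*

**Proof.** The constants in this proof do not depend on $\epsilon$. Let $k=\lfloor(1-3\epsilon)n\rfloor$, so that $|\mathcal C|\le(1+c\epsilon)D_k$ for large $n$. Let $r$ be the projection of the constant $1$ onto $I_{2k}$. If $\|r\|\ge\epsilon$, take $h=r/\|r\|$.

Suppose that $\|r\|<\epsilon$. Since $1-r\perp I_{2k}$, there is a measure $\nu$ on $\mathcal C$ with $S_{2k}\nu=1-r$. Thus
$$\int P^2d\nu=\|P\|^2-\int rP^2d\mu,\qquad P\in\Pi_k .$$
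By (2.1), the operator $P\mapsto S_k(rP)$ on $\Pi_k$ has squared Hilbert–Schmidt norm at most $\epsilon^2D_k$. The displayed form is therefore positive definite on a subspace of dimension at least $(1-\epsilon^2)D_k$. No nonzero element of that subspace vanishes at all the positive atoms of $\nu$. So $\nu$ has at least $(1-\epsilon^2)D_k$ positive atoms, and at most $c\epsilon D_k$ negative ones.

Let $a=\lfloor\epsilon^{1/(2q)}k\rfloor$. Take an orthonormal basis $\{Q_j\}$ of the polynomials in $\Pi_a$ that vanish at the negative atoms, and put $W=D_a^{-1}\sum Q_j^2$. Then $0\le W\le1$ by (2.1), and
$$\int(1-W)\,d\mu\le c\epsilon D_k/D_a\le c\sqrt\epsilon.$$
The measure $W\nu$ is positive. Its components of degree at most $2(k-a)$ are those of $W(1-r)$, and $\|W(1-r)-1\|\le c\epsilon^{1/4}$. Lemma 2.2 gives
$$|\mathcal C|\ge(1-c\epsilon^{1/4})D_{k-a}/\Lambda\ge(1-c\epsilon^{1/(2q)})D_n/\Lambda .$$
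For small $\epsilon$ this contradicts the hypothesis. □

In particular, for large $n$ a quadrature formula exact on $\Pi_{2n}$ has more than $(1+\epsilon)D_n$ nodes, even if negative weights are allowed.

## 3 Polynomials and nearly minimal point sets

Throughout this section $q\ge2$.

### 3.1 Polynomials vanishing on the set

A trigonometric polynomial of degree $n+t$, $t\le n$, that vanishes at $2n+1$ equally spaced points contains no frequency below $n-t$. This is the reason for the planar window. The next theorem shows that nothing similar happens on $S^q$, even approximately.

**Theorem 3.1** *There are $\eta\in(0,1)$, $A\ge1$ and $n_0$, depending only on $q$, with the following property. Let $n\ge n_0$ and $1\le t\le\eta n$ be integers, and let $|\mathcal C|\le D_n+\eta tn^{q-1}$. Suppose that $0<\alpha\le1$, $\beta\ge0$, and*
$$\|u-S_nu\|\ge\alpha\|u\|,\qquad\|S_{(1-\eta)n}u\|\le\beta\|u\|\qquad\text{for all }u\in I_{n+t}.\tag{3.1}$$
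*Then $\beta\ge(\alpha/n)^A$.*

The idea is as follows. Multiples of elements of $I_{n+t}$ fill most of $I_L$ for some $L$ near $2n$, and their low frequencies are controlled by $\beta$. Proposition 2.1 shows that $I_L$ has too many low frequencies for $\beta$ to be small.

**Proof.** Let $\epsilon$ be as in Proposition 2.1. We take $\eta\le\epsilon$ so small that $|\mathcal C|\le(1+\epsilon)D_n$, and will decrease it once more at the end. The constants $c,c_0$ do not depend on $\eta$. Let $a=\lfloor\epsilon n\rfloor$, and choose an integer $J$ such that
$$L:=n+Jt\in[(2-4\epsilon)n,\,(2-3\epsilon)n].$$

*Step 1: low frequencies in $I_L$.* Let $h$ be given by Proposition 2.1, and let $Y$ run through an orthonormal basis of $\Pi_a$. Since $hY\in I_L$ and $\sum Y^2=D_a$,
$$\epsilon D_a\le\sum_Y\langle hY,\pi_{I_L}Y\rangle\le D_a^{1/2}\Big(\sum_Y\|\pi_{I_L}Y\|^2\Big)^{1/2}.$$
Hence the quadratic form $\|S_aw\|^2$ on $I_L$ has trace at least $\epsilon^2D_a\ge2c_0n^q$. The form is bounded by $\|w\|^2$, and $\dim I_L\le D_{2n}$. Therefore every subspace of $I_L$ of codimension at most $c_0n^q$ contains a $w\ne0$ with
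$$\|S_aw\|\ge c\|w\|.\tag{3.2}$$

*Step 2: one band at a time.* For $0\le i<J$, let $\mathbf B_i$ be the sum of the $\mathbf H_\ell$ with $n+it<\ell\le n+(i+1)t$. Put $\delta=\eta^{1/(\lambda+1)}$. We construct subspaces $G_i\subset\mathbf B_i$ of codimension at most $c\delta tn^{q-1}$, and linear maps $R_i:G_i\to I_{n+(i+1)t}$, such that
$$\pi_{G_i}R_i=\mathrm{id},\qquad\|R_i\|\le n^{q/2}/\alpha,\qquad\|S_aR_i\|\le\beta n^{q/2}/\alpha.\tag{3.3}$$

By (3.1), the map $u\mapsto u-S_nu$ is a bijection from $I_{n+t}$ onto a subspace $U\subset\mathbf B_0$, and its inverse $\mathcal L$ has norm at most $1/\alpha$. Since $\dim I_{n+t}\ge D_{n+t}-|\mathcal C|$, the space $U'=\mathbf B_0\ominus U$ has dimension at most $\eta tn^{q-1}$. We take $G_0=U$ and $R_0=\mathcal L$.

Now let $i\ge1$ and $s=it$, so that $t\le s\le(1-3\epsilon)n$. Rescale an orthonormal basis of $\mathbf H_s$ so that $\sum_kY_k(x)Y_k(y)=\mathcal P_s(x\cdot y)$. Let $j$ run over the degrees in $\mathbf B_0$, and $\ell$ over those in $\mathbf B_i$. By (2.1) and (2.2), for $g\in\mathbf B_i$ and $v\in\mathbf B_0$,
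$$\begin{aligned}\sum_k\|\pi_{\mathbf B_0}(Y_kg)\|^2&=\sum_{j,\ell}d_j\mathcal T(j,s,\ell)\|g_\ell\|^2,\\ \sum_k\|\pi_{\mathbf B_i}(Y_kv)\|^2&=\sum_{j,\ell}d_\ell\mathcal T(j,s,\ell)\|v_j\|^2.\end{aligned}\tag{3.4}$$
Here $\mathcal T(j,s,\ell)=0$ unless $j+s-\ell=2r$ for an integer $r\ge0$. In that case $r\le t/2\le s/2$, and (2.3) gives
$$d_j\mathcal T(j,s,\ell)\sim d_\ell\mathcal T(j,s,\ell)\sim(r+1)^{\lambda-1}s^{-\lambda}.$$

Summing over $r$ has two consequences. First, if $g$ has no component in the highest $\lfloor\delta t\rfloor$ degrees of $\mathbf B_i$, then the first sum in (3.4) is at least $2\sigma\|g\|^2$, where $\sigma=c(\delta t/s)^\lambda$. Second, the other sum in (3.4) is at most $c(t/s)^\lambda\|v\|^2$. Letting $v$ run through an orthonormal basis of $U'$, we see that the form $\sum_k\|\pi_{U'}(Y_kg)\|^2$ on $\mathbf B_i$ has trace at most $c\eta tn^{q-1}(t/s)^\lambda$. This form is therefore at most $\sigma\|g\|^2$ on a subspace of codimension at most $c\eta\delta^{-\lambda}tn^{q-1}=c\delta tn^{q-1}$.

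Let $G_i$ be the intersection of these two subspaces. It has the required codimension, and the map
$$T:G_i\to U^{d_s},\qquad Tg=(\pi_U(Y_kg))_k,$$
satisfies $T^*T\ge\sigma$. For large $n$ we have $\sigma\ge n^{-q}$. Given $g\in G_i$, put
$$(v^{(k)})_k=T(T^*T)^{-1}g,\qquad R_ig=\sum_kY_k\,\mathcal Lv^{(k)}\in I_{n+t+s}.$$
Then $\sum\|v^{(k)}\|^2\le n^q\|g\|^2$ and $\pi_{G_i}\sum Y_kv^{(k)}=g$. Since $Y_k(\mathcal Lv^{(k)}-v^{(k)})\in\Pi_{n+s}\perp G_i$, the first part of (3.3) holds. Since $\sum Y_k^2=1$, we have $\|\sum Y_ku^{(k)}\|^2\le\sum\|u^{(k)}\|^2$ for any functions $u^{(k)}$, which gives the second part. Finally, $a+s\le(1-\eta)n$, so
$$S_aR_ig=S_a\sum_kY_k\,S_{(1-\eta)n}\mathcal Lv^{(k)}.$$
The third part now follows from (3.1).

*Step 3: assembling the bands.* Let $G=\bigoplus G_i$, $R=\sum R_i\pi_{G_i}:G\to I_L$, and $K=n^q/\alpha$. As $J\le n$, we have $\|R\|\le K$ and $\|S_aR\|\le K\beta$. The map $\pi_GR$ is block triangular with identity blocks on the diagonal. Its determinant is $1$, so the product of the singular values of $R$ is at least $1$.

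By Lemma 2.1, for any $A_1>0$ we have $\|g\|\le K^{A_1}\|Rg\|$ on a subspace $V\subset G$ of codimension at most $2D_{2n}/A_1$. Hence
$$\|S_aw\|\le K^{A_1+1}\beta\|w\|,\qquad w\in RV.$$
By (3.1), $I_n=\{0\}$, so $\dim I_L\le D_L-D_n=\sum\dim\mathbf B_i$. The codimension of $RV$ in $I_L$ is thus at most $c\delta n^q+2D_{2n}/A_1$. We fix $\eta$ so small and $A_1$ so large that this is at most $c_0n^q$. Then (3.2) gives $\beta\ge cK^{-A_1-1}$, and the theorem follows with $A=q(A_1+1)+1$. □

### 3.2 Norming sets with additional quadrature precision

We next show that a norming set for $\Pi_n$ can be made to carry a quadrature formula of degree $(1+s)n$ at a relative cost of only $O(s^2)+o(1)$. Slicing by hyperplanes, and treating a moving node as a double point, are familiar from the Alexander–Hirschowitz theorem [4]. Brouwer's theorem was used to construct quadrature formulas in [3].

**Theorem 3.2** *Let $n$ be large, $1\le J\le n$, $L=n+J$ and $B=\exp(2n^{5/6})$. There is a set $\mathcal C$ with*
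$$|\mathcal C|\le D_{n-J}+Jd_{L+1}+cn^{q-1/6}$$
*that is $2B$-norming for $\Pi_n$ and supports a measure $\omega$ of total variation at most $B^4$ with $S_L\omega=1$.*

**Proof.** *Step 1: one great subsphere.* Let $Z=\{x\in S^q:x\cdot e=0\}$. The polynomials of degree at most $k$ on $Z$ form a space of dimension $d_k$. Let $\Omega\subset Z$ be a Fekete set for degree $L+1$. For $\xi\in\Omega$ and $P\in\Pi_L$, Bernstein's inequality on $Z$ gives
$$\max_Z|P|\le cn^2\max_{x\in Z}|(1-x\cdot\xi)P(x)|\le n^c\max_{\Omega\setminus\{\xi\}}|P|.$$
By duality, some measure on $\Omega$ annihilates $\Pi_L$, has mass $1$ at $\xi$, and has total variation at most $n^c$. Combine these measures with independent coefficients, uniform in $[-1,1]$. Each resulting mass has modulus less than $1/(2|\Omega|)$ with probability at most $1/(2|\Omega|)$. Hence there are numbers $z_\xi$ with
$$n^{-c}\le|z_\xi|\le n^c,\qquad\sum_{\xi\in\Omega}z_\xi P(\xi)=0\quad(P\in\Pi_L).\tag{3.5}$$

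For $k\le L$, let $\Omega_k$ be a Fekete set for degree $k$ relative to the finite set $\Omega$. Its $d_k$ fundamental polynomials are bounded by $|\Omega|$ on $Z$. Extend them to harmonic polynomials on $\mathbb R^{q+1}$ that are constant in the direction $e$. The extensions belong to $\Pi_k$, and obey the same bound on $S^q$ by the maximum principle.

*Step 2: many subspheres.* Let $O_1,\dots,O_J$ be independent uniformly distributed rotations, let $e_i=O_ie$, and let $X$ be a Fekete set for $\Pi_{n-J}$. Define
$$T_0=1,\qquad T_i(x)=\prod_{j\le i}\frac{x\cdot e_j}{\zeta},\qquad\log\zeta=\int\log|x\cdot e|\,d\mu(x).$$
We claim that, with probability tending to $1$,
$$\begin{gathered}\max_i\|T_i\|_\infty\le\exp(n^{3/5}),\\ \sum_{i=1}^J\sum_{\xi\in O_i\Omega}\big|\log|T_{i-1}(\xi)|\big|+\sum_{\xi\in X}\big|\log|T_J(\xi)|\big|\le n^{q+3/5}.\end{gathered}\tag{3.6}$$
For fixed $x$, $\log|T_i(x)|$ is a sum of at most $n$ independent, identically distributed, centered variables, which are bounded above and have finite variance. As $O_i$ is independent of $T_{i-1}$, the second expression in (3.6) has expectation at most $cn^{q+1/2}$. With $r=n^{-1/2}$, we also have $\mathbb E|T_i(x)|^r\le(1+cr^2)^n\le c$. Bernstein's inequality gives $\|T_i\|_\infty^r\le cn^q\int|T_i|^rd\mu$, so $\mathbb E\sum_i\|T_i\|_\infty^r\le cn^{q+1}$. Markov's inequality proves the claim.

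Fix rotations satisfying (3.6). The sets $O_i\Omega$ and $X$ are then disjoint. Let $\Sigma=\bigcup O_i\Omega$, and transfer the numbers $z_\xi$ to each copy of $\Omega$. For $\xi\in O_i\Omega$, write
$$\xi(v)=\xi\cos v+e_i\sin v,\qquad\partial P(\xi)=\frac{d}{dv}P(\xi(v))\Big|_{v=0}.$$

*Step 3: two triangular systems.* We pair functionals with polynomials as follows. In each group, $l$ runs over the fundamental polynomials of the indicated set, rotated along with it.

- For $\Pi_n$ and $i=1,\dots,J$, pair the values on $O_i\Omega_{n-i+1}$ with $T_{i-1}l$. At the end, pair the values on $X$ with $T_Jl$.
- For $\Pi_L$ and $i=1,\dots,J$, pair the values on $O_i\Omega_{L-2i+2}$ with $T_{i-1}^2l$, and then the derivatives $\partial$ on $O_i\Omega_{L-2i+1}$ with $(x\cdot e_i)T_{i-1}^2l$. At the end, pair the values on $X$ with $T_J^2l$.

The systems have sizes $D=D_n$ and $D=D_L$, respectively. Each polynomial is annihilated by the functionals of all earlier groups, and by the other functionals of its own group. Both matrices are therefore triangular. The diagonal entries are $T_{i-1}(\xi)$ or $T_J(\xi)$ in the first, and their squares in the second.

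By (3.6), the determinants have modulus at least $\exp(-4n^{q+3/5})$, and the polynomials have norm at most $\exp(3n^{3/5})$. Put $K=\exp(n^{2/3})$. By Hadamard's inequality, each system of functionals, as a map from $\Pi_n$ or $\Pi_L$ to $\mathbb R^D$, has determinant at least $K^{-D}$ in modulus with respect to orthonormal bases. Its norm is at most $n^c\le K$.

Apply Lemma 2.1 with $A=n^{1/6}$ to each system. The functionals control $\pi_VP$ up to the factor $\exp(n^{5/6})$, and $\dim V^\perp\le cn^{q-1/6}$. The component in $V^\perp$ is controlled by $\pi_VP$ and the values of $P$ on a Fekete set for $V^\perp$. Let $\mathcal C_0$ consist of $X$, $\Sigma$ and these two Fekete sets. Using (2.4) and (3.5), we obtain
$$\|P\|_\infty\le B\max_{\mathcal C_0}|P|,\qquad P\in\Pi_n,\tag{3.7}$$
$$\|P\|_\infty\le B\max\Big\{\max_{\mathcal C_0}|P|,\ \max_{\xi\in\Sigma}|z_\xi\,\partial P(\xi)|\Big\},\qquad P\in\Pi_L.\tag{3.8}$$

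*Step 4: moving the nodes.* For $y=(w,v)\in\mathbb R^{\mathcal C_0}\times\mathbb R^\Sigma$, define a functional on $(\Pi_L,\|\cdot\|)$ by
$$\mathcal F(y)P=\sum_{\xi\in\mathcal C_0\setminus\Sigma}w_\xi P(\xi)+\sum_{\xi\in\Sigma}(z_\xi+w_\xi)P(\xi(v_\xi)).$$
By (3.5), $\mathcal F(0)=0$. By (3.8), the adjoint of $\mathcal F'(0)$ is bounded below by $1/B$, so $\mathcal F'(0)$ has a linear right inverse $\mathcal R$ of norm at most $B$. Bernstein's inequality gives $\|\mathcal F(y)-\mathcal F'(0)y\|\le B|y|^2$.

Let $\delta=1/(4B^3)$. The continuous map
$$y\mapsto\mathcal R\big(\delta\mu-\mathcal F(y)+\mathcal F'(0)y\big)$$
sends the ball $|y|\le2B\delta$ into itself. At a fixed point, $\mathcal F(y)=\delta\mu$ on $\Pi_L$. Let $\mathcal C$ be the set of nodes of $\mathcal F(y)$, and let $\omega$ be the measure that defines $\mathcal F(y)/\delta$. Its total variation is at most $n^cB^3\le B^4$. No node has moved by more than $1/(2B^2)$, so (3.7) and Bernstein's inequality show that $\mathcal C$ is $2B$-norming for $\Pi_n$. □

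## 4 Exponential approximation by ZF networks

Let $q\ge1$. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(xN)/\psi(N)\to x$ as $N\to\infty$ for every $x>0$. Let $\phi\in C[-1,1]$ and $b_\ell=|\tilde\phi(\ell)|$. In the notation of [9], $b_\ell=|\hat\phi(\ell)|/d_\ell$. We fix $\theta>0$ and a sequence $a_\ell$, and assume throughout that
$$a_\ell,b_\ell>0\ \text{ for all }\ell,\qquad\frac{\log(1/b_\ell)}{\psi(\ell)}\to1,\qquad\frac{\log(1/a_\ell)}{\psi(\ell)}\to\theta.\tag{4.1}$$
The class of targets and the space of networks are
$$\mathcal K=\Big\{f:\sum_\ell a_\ell^{-2}\|f_\ell\|^2\le1\Big\},\qquad V_{\mathcal C}=\operatorname{span}\{\phi(x\cdot\xi):\xi\in\mathcal C\}.$$
Fix $1\le p\le\infty$, and put
$$\mathcal E(\mathcal C)=\sup_{f\in\mathcal K}\operatorname{dist}_{L^p}(f,V_{\mathcal C}),\qquad\mathcal E_m=\inf_{|\mathcal C|\le m}\mathcal E(\mathcal C).$$

We write $N=(q!\,m/2)^{1/q}$ and $\Psi=\exp\psi(N)$. All terms $o(1)$ below refer to $m\to\infty$, and are uniform in the degrees, centers and functions involved. Since $\psi(2N)/\psi(N)\to2$, we have $\psi(N)\ge N^{9/10}$ for large $N$. Thus powers of $N$, and also $\exp(cN^{5/6})$, are $\Psi^{o(1)}$. By monotonicity, $\psi(xN)/\psi(N)\to x$ uniformly on $[0,3]$. Hence, for $0\le\ell\le3N$,
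$$\begin{aligned}b_\ell&=\Psi^{-\ell/N+o(1)},&\qquad\sum_{j>\ell}d_jb_j&\le\Psi^{-\ell/N+o(1)},\\ a_\ell&=\Psi^{-\theta\ell/N+o(1)},&\sum_{j>\ell}d_ja_j&\le\Psi^{-\theta\ell/N+o(1)}.\end{aligned}\tag{4.2}$$

The Kolmogorov $m$-width of $\mathcal K$ in $L^p$ is $\Psi^{-\theta+o(1)}$. Indeed, spherical harmonics give this error by (4.2). Conversely, let $n$ be the least integer with $D_n>m$. Any space of dimension $m$ is orthogonal to some $g\in\Pi_n$ with $\|g\|=1$. By (2.4), the function $(\min_{\ell\le n}a_\ell)g\in\mathcal K$ is at distance at least $D_n^{-1/2}\min_{\ell\le n}a_\ell$ from that space.

The exponent to be matched is therefore $\theta$. Let $\underline\gamma$ and $\overline\gamma$ be the lower and upper limits of $\log(1/\mathcal E_m)/\psi(N)$.

**Theorem 4.1** *Assume (4.1), and let $1\le p\le\infty$.*

*(a) If $\theta\le1$, then $\underline\gamma=\overline\gamma=\theta$.*

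*(b) If $q=1$, then $\underline\gamma=\overline\gamma=\min(\theta,2)$.*

*(c) If $q\ge2$ and $\theta>1$, then, with $\kappa=\min(\theta,2)-1$,*
$$1+c_*\kappa^2\le\underline\gamma\le\overline\gamma\le1+(1-c_*)\kappa,$$
*where $c_*\in(0,1)$ depends only on $q$.*

*In particular, for $q\ge2$ the exponent of the width is attained if and only if $\theta\le1$. For $\theta>1$, the loss lies between $c_*(\theta-1)$ and $\theta-1$.*

The following lemma reduces the theorem to the results of Sections 2 and 3. The use of quadrature in part (ii) is the argument of [9, Theorem 4.1]. We write $\Phi f=\phi*(f\mu)$. This operator is invertible on each $\Pi_n$.

**Lemma 4.1** *Let $0\le J\le n\le N$ be integers.*

*(i) If $\mathcal C$ is $\Psi^{o(1)}$-norming for $\Pi_n$ and $\theta\le1$, then $\mathcal E(\mathcal C)\le\Psi^{-\theta n/N+o(1)}$.*

*(ii) Let $\mathcal C$ be $\Psi^{o(1)}$-norming for $\Pi_n$ and support a measure $\omega$ of total variation $\Psi^{o(1)}$ with $S_{n+J}\omega=1$. If $\theta>1$ and $\kappa=\min(\theta,2)-1$, then $\mathcal E(\mathcal C)\le\Psi^{-(n+\kappa J)/N+o(1)}$.*

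*(iii) Let $\mathcal C$ be arbitrary, $M\le3N$, $u\in I_M(\mathcal C)$ and $g=\Phi^{-1}u$. Then*
$$a_\ell\|g_\ell\|\le\Psi^{o(1)}\mathcal E(\mathcal C)\|g\|\qquad\text{for all }\ell.\tag{4.3}$$

**Proof.** Let $f\in\mathcal K$, $\ell\le n$ and $F=\Phi^{-1}f_\ell$. Then $\|F\|_\infty\le\Psi^{(1-\theta)\ell/N+o(1)}$. Suppose that a measure $\nu$ on $\mathcal C$ has total variation at most $\Psi^{o(1)}\|F\|_\infty$ and agrees with $F\mu$ as a functional on $\Pi_M$, where $M\le2N$. Expanding $\phi=\sum d_j\tilde\phi(j)\mathcal P_j$ and using (4.2), we find
$$\|f_\ell-\phi*\nu\|_\infty\le\Psi^{-((\theta-1)\ell+M)/N+o(1)}.$$
The norming property and the Hahn–Banach theorem supply such a $\nu$ with $M=n$. In case (ii) we may also take $\nu=F\omega$ and $M=n+J-\ell$. Now $(\theta-1)\ell+n\ge\theta n$ if $\theta\le1$, while
$$(\theta-1)\ell+n+\max(0,J-\ell)\ge n+\kappa J\qquad\text{if }\theta>1.$$
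We sum over $\ell\le n$ and add the tail $\|f-S_nf\|_\infty\le\Psi^{-\theta n/N+o(1)}$. This proves (i) and (ii).

In (iii), $\int g(x)\phi(x\cdot\xi)\,d\mu(x)=u(\xi)=0$ for $\xi\in\mathcal C$. Hence $\langle f,g\rangle\le\mathcal E(\mathcal C)\|g\|_\infty$ for $f\in\mathcal K$. If $g_\ell\ne0$, take $f=a_\ell g_\ell/\|g_\ell\|$ and apply (2.4). □

**Proof of Theorem 4.1.** The width gives $\overline\gamma\le\theta$ in all cases. Part (a) follows from Lemma 4.1(i), applied to a Fekete set for the largest $\Pi_n$ with $D_n\le m$.

For (b), let $\theta>1$. A set of $2n+1$ equally spaced points satisfies the hypotheses of Lemma 4.1(ii) with $J=n$, so $\underline\gamma\ge\min(\theta,2)$. For any $\mathcal C$ with $|\mathcal C|\le m=2N$, the polynomial $u=\prod_{\xi\in\mathcal C}(1-x\cdot\xi)$ is nonnegative and belongs to $I_m$. By (2.4), $\|u_0\|=\|u\|_1\ge D_m^{-1/2}\|u\|$. Then (4.3) with $\ell=0$ gives $\mathcal E(\mathcal C)\ge\Psi^{-2+o(1)}$.

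We turn to the first inequality in (c). Choose $c_1\ge1$ such that
$$(1-s)^q+qs(1+s)^{q-1}<(1+c_1s^2)^q,\qquad0<s\le1.$$
This is possible because the linear terms on the left cancel. Let $s=\kappa/(2c_1)$, $n=\lfloor N/(1+c_1s^2)\rfloor$ and $J=\lfloor sn\rfloor$. For large $m$, the set in Theorem 3.2 has at most $m$ points. Lemma 4.1(ii) yields
$$\underline\gamma\ge\frac{1+\kappa s}{1+c_1s^2}\ge1+\frac{\kappa^2}{5c_1}.$$

It remains to prove the last inequality in (c). Given $|\mathcal C|\le m$, apply Proposition 2.1 with the least $n$ for which $D_n\ge m$. Taking $u=h$ and $\ell=0$ in (4.3), we get $\mathcal E(\mathcal C)\ge\Psi^{-(2-5\epsilon)+o(1)}$. This settles the case $\theta\ge2$.

Let $1<\theta<2$, so that $\kappa=\theta-1$. With $\eta$ and $A$ from Theorem 3.1, put
$$\tau=\frac{\eta}{2(A+1)},\qquad c_2=2^{-q-1}\eta\tau .$$
Suppose that for arbitrarily large $m$ there is a set with $|\mathcal C|\le m$ and $\mathcal E(\mathcal C)\le\Psi^{-\theta+c_2\kappa}$. Let
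$$n=\lfloor(1-c_2\kappa)N\rfloor,\qquad t=\lfloor\tau\kappa N\rfloor.$$
For large $m$ we have $n\ge N/2$, $1\le t\le\eta n$, and
$$|\mathcal C|-D_n\le(2c_2\kappa+o(1))N^q\le\eta tn^{q-1}.$$

Let $u\in I_{n+t}$ and $g=\Phi^{-1}u$. By (4.2) and (4.3),
$$\|g_\ell\|\le\Psi^{\theta\ell/N-\theta+c_2\kappa+o(1)}\|g\|,\qquad\ell\le n.\tag{4.4}$$
The exponent is at most $-c_2\kappa^2+o(1)$. Hence, for large $m$,
$$\|g\|\le2\|g-S_ng\|\le\Psi^{1-c_2\kappa+\tau\kappa+o(1)}\|u-S_nu\|.$$
We insert this in (4.4) and multiply by $b_\ell$, obtaining
$$\|u_\ell\|\le\Psi^{\kappa(\ell/N-1+\tau)+o(1)}\|u-S_nu\|,\qquad\ell\le n.$$
Thus (3.1) holds with
$$\alpha=\Psi^{-\tau\kappa+o(1)},\qquad\beta=\Psi^{-(\eta-\tau)\kappa+o(1)}.$$
Theorem 3.1 now forces $\eta-\tau\le A\tau$, contrary to the choice of $\tau$. Therefore $\overline\gamma\le\theta-c_2\kappa$. The theorem holds with $c_*=\min\{1/(5c_1),5\epsilon,c_2\}$. □

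The loss in part (c) is already visible on a single function. It also leaves only one value of $\theta$ at which the optimal exponent is compatible with coefficients of moderate size.

**Theorem 4.2** *Let $q\ge2$, and keep the assumptions of Theorem 4.1.*

*(a) Let $\theta>1$. For any sequence of sets with $|\mathcal C_m|\le m$, there is an $f\in\mathcal K$ such that*
$$\operatorname{dist}_{L^p}(f,V_{\mathcal C_m})\ge\Psi^{-1-(1-c_*)\kappa+o(1)}\qquad\text{as }m\to\infty.$$

*(b) The following holds if and only if $\theta=1$. There are sets with $|\mathcal C_m|\le m$ such that, uniformly in $f\in\mathcal K$, some network in $V_{\mathcal C_m}$ has error at most $\Psi^{-\theta+o(1)}$ and coefficients with $\sum|c_\xi|\le\Psi^{o(1)}$.*

**Proof.** (a) List an orthonormal basis of harmonics $Y_1,Y_2,\dots$ in order of their degrees $\ell(j)$. Put $F_j=a_{\ell(j)}Y_j/(j+1)$ and $f=\sum x_jF_j$, where the $x_j$ are independent and uniform in $[-1,1]$. Then $f\in\mathcal K$. By (4.2), degrees above $2N$ contribute at most $\Psi^{-2\theta+o(1)}$ to $\mathcal E(\mathcal C_m)$. So Theorem 4.1(c) provides a $j$ with $\ell(j)\le2N$ and
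$$r_m:=\operatorname{dist}_{L^p}(F_j,V_{\mathcal C_m})\ge\Psi^{-1-(1-c_*)\kappa+o(1)}.$$
The distance to a subspace is a seminorm. With the other variables fixed, the values of $x_j$ for which $\operatorname{dist}_{L^p}(f,V_{\mathcal C_m})<m^{-2}r_m$ therefore lie in an interval of length at most $2m^{-2}$. The Borel–Cantelli lemma proves (a).

(b) For $\theta=1$, the networks in the proof of Theorem 4.1(a) have the required coefficients. For $\theta>1$, the required error is impossible. For $\theta<1$, take $f=a_\ell Y$ with $\ell=\lfloor N/2\rfloor$, $Y\in\mathbf H_\ell$ and $\|Y\|=1$. For large $m$, a network $G$ with the required error satisfies
$$a_\ell/2\le\langle G,Y\rangle\le b_\ell d_\ell^{1/2}\sum|c_\xi|.$$
Hence $\sum|c_\xi|\ge\Psi^{(1-\theta)/2+o(1)}$. □

## 5 Examples

In both examples $q\ge2$, $1\le p\le\infty$ and $N=(q!\,m/2)^{1/q}$.

**Example 5.1.** Let $R>1$, $\rho=1/R$ and $\phi(x)=(1-2\rho x+\rho^2)^{-(q-1)/2}$. Then $\phi(x\cdot\xi)=R^{q-1}|x-R\xi|^{1-q}$ is the potential of a point source at $R\xi$. By [9, (5.2)],
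$$b_\ell=\frac{q-1}{2\ell+q-1}\,R^{-\ell}.$$
Take $a_\ell=R_0^{-\ell}$ with $R_0>1$. Then $\mathcal K$ is the restriction to $S^q$ of the unit ball of the harmonic Hardy space $h^2$ of the ball of radius $R_0$. Condition (4.1) holds with $\psi(x)=x\log R$ and $\theta=\log R_0/\log R$. Theorem 4.1 gives
$$\begin{aligned}\mathcal E_m&=R_0^{-N+o(N)}&&\text{if }R_0\le R,\\ \mathcal E_m&\ge(R_0/R)^{c_*N}\,R_0^{-N+o(N)}&&\text{if }R<R_0\le R^2,\\ \mathcal E_m&\ge R^{-(2-c_*)N+o(N)}&&\text{if }R_0\ge R^2.\end{aligned}$$
In the middle range, where equally spaced sources have the optimal exponent in the plane, every arrangement of sources on the sphere of radius $R$ is exponentially worse than spherical harmonics. At the same time,
$$\mathcal E_m\le R^{-(1+c_*\kappa^2)N+o(N)}\qquad\text{for every }R_0>R.$$

These conclusions apply to every kernel with $b_\ell>0$ and $b_\ell^{1/\ell}\to1/R$, and so to the activations of [8, Theorem 4] that have no vanishing coefficient. For these kernels and optimally chosen centers, $R_0=R$ is the point where optimality is lost, but the exponent does not saturate there.

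On $S^2$, the product Gauss formula has $(n+1)(2n+1)$ nodes and positive weights, and is exact on $\Pi_{2n}$. Its nodes are therefore $D_n^{1/2}$-norming for $\Pi_n$. Lemma 4.1(ii) with $J=n$ shows that $\sqrt2\le\underline\gamma\le\overline\gamma\le2-c_*$ when $R_0\ge R^2$. □

**Example 5.2.** Let $\phi(x)=\exp(\rho x)$ with $\rho\ne0$ real. For $\rho>0$ this is, up to a constant factor, a Gaussian of fixed width. By [9, Lemma 5.1], $\log(1/b_\ell)=(1+o(1))\ell\log\ell$. Take $\psi(x)=x\log(1+x)$ and $a_\ell=(\ell!)^{-\theta}$. Spherical harmonics approximate $\mathcal K$ with error $N^{-(\theta+o(1))N}$.

Gaussian networks with prescribed centers can achieve this if and only if $\theta\le1$. For $\theta>1$,
$$N^{-(1+(1-c_*)\kappa+o(1))N}\le\mathcal E_m\le N^{-(1+c_*\kappa^2+o(1))N},$$
where $\kappa=\min(\theta,2)-1$ and $c_*$ does not depend on $\rho$. □
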